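# Non-Reductions between Formula Classes under Arbitrary Word Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Warmuth showed that no recoding of the examples by words of polynomial length turns clauses into boxes. He conjectured that CNF and DNF formulas likewise cannot be reduced to each other. We prove both conjectures with a nearly optimal bound: whichever polynomially many real features of $n$ Boolean variables are chosen, some read-once CNF formula requires a union of $2^{n^{1-o(1)}}$ boxes. A version of the bound holds at every depth and determines all free reductions among the classes of formulas of constant depth. The proof uses a recent theorem on the rigidity of Fourier matrices.

## 1 Introduction

One representation class is *freely reducible* to another if its examples and representations can be recoded as those of the other, with the same labels and with polynomial growth in length. This is the prediction preserving reduction of Pitt and Warmuth [11] without the requirement of efficient computation. A proof that no free reduction exists therefore excludes every choice of polynomially many features.

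Warmuth characterized free reducibility by sets of dichotomies [16, Theorem 8.8]. His main application [16, Theorem 8.13] is that the concepts omitting a single bit pattern, which are clauses, do not reduce to boxes. This is a statement about depth one: a disjunction cannot be recoded as a conjunction. He conjectured the corresponding statements for depth two, that CNF does not reduce to DNF and that DNF does not reduce to CNF.

Several of his other conjectures follow from later work. Sign-rank bounds show that intersections of two halfspaces do not reduce to halfspaces [5,6]. The sign-rank bound of [14] implies that DNF does not reduce to decision trees. The closest earlier result is the rigidity theorem of Cao, Qi and Wang [7], which builds on work of OpenAI. By a criterion of Razborov [13], it places the inner product function outside the communication polynomial hierarchy of [4]. (Kominers and Thaler also proved this separation; see the account in [17].) Hence parities reduce to no class of AND/OR formulas of constant depth. That result does not compare these classes with each other, and we know of no earlier superpolynomial lower bound for free reductions between CNF and DNF.

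We extend Warmuth's non-reduction to every depth (Section 2). At depth two the target may be a union of $2^{n^{1-\varepsilon}}$ boxes instead of one box, for any fixed $\varepsilon>0$. Since $2^n$ boxes always suffice, the exponent of $n$ is optimal.

The parameter we use is probabilistic rank (Section 3). It hardly changes under negation, so it does not itself distinguish CNF from DNF. We apply it to a disjunction of exponentially many copies of a problem, which adds a layer to a CNF formula but not to a DNF formula. The comparison needs a lower bound that loses no logarithmic factor. In Section 4 we prove such a bound for every monotone function with a sharp threshold. The rigidity theorem of the preprint [7] enters there, and it is the only result beyond textbook facts that we use without proof. Section 5 derives the non-reductions, and Section 6 shows that at depth two our theorem covers the optimal range of word lengths.

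## 2 Free reductions and the main theorem

Logarithms are to base two, and $[P]$ is $1$ if $P$ holds and $0$ otherwise. A representation class $R$ is a set of words $r$, each naming a set of words $c(r)$. A real number counts as one symbol.

**Definition 2.1** [16] *We write $R_1\sqsubseteq R_2$ if there are maps $f(w,s,n)$ and $g(r,n)\in R_2$, with output length polynomial in the input length ($s$ and $n$ in unary), such that*
$$w\in c(r)\iff f(w,s,n)\in c(g(r,n)) \tag{1}$$
*whenever $r\in R_1$, $|r|\le s$ and $|w|\le n$.*

We use the following classes. As in [16], a representation over $n$ variables accepts only words of length $n$.

- $R_{\Sigma_d}$ and $R_{\Pi_d}$ consist of the formulas with $d$ alternating layers of OR and AND gates over literals. The top gate is OR for $\Sigma_d$ and AND for $\Pi_d$. Gates may have any fan-in, including zero and one. Thus $R_{DNF}=R_{\Sigma_2}$ and $R_{CNF}=R_{\Pi_2}$.
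- $R_{DT}$ consists of the Boolean decision trees.
- $R_{\cup\Box}$ consists of the finite unions of closed axis-parallel boxes.

A formula is *read-once* if no variable occurs twice in it. We treat all target classes at once by means of a larger one. Fix a prime $p$. Constants depend only on $p$ unless stated otherwise.

**Definition 2.2** *A* test *on $w\in\mathbb R^N$ is either an* interval test *$a\le w_i\le b$ or a* congruence test *$\sum_i\alpha_i[w_i=1]\equiv\beta\pmod p$ with integer coefficients. An* $N$-formula *is built from tests by negations and by AND, OR and $\mathrm{MOD}_p$ gates of fan-in at most $N$. A $\mathrm{MOD}_p$ gate accepts if $p$ divides the number of its true inputs. Tests and negations do not count towards the depth.*

For example, a box in $\mathbb R^N$ is an $N$-formula of depth one.

**Theorem 2.3** *There is a constant $C$ with the following property. Let $d\ge2$, $N\ge n\ge2$ and $T\ge1$, and let $f:\{0,1\}^n\to\mathbb R^N$ be any map. Suppose that for every read-once $\Pi_d$ formula $\phi$ over $n$ variables there are $N$-formulas $\psi_1,\dots,\psi_T$ of depth at most $d-1$ with*
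$$\phi(x)=\psi_1(f(x))\vee\dots\vee\psi_T(f(x))\qquad\text{for all }x\in\{0,1\}^n .$$
*Then*
$$\log T\ \ge\ \Big\lfloor n\,/\,2^{\,Cd(\log N)^{1-1/d}}\Big\rfloor .$$

For fixed $d$ and polynomial $N$ this gives $T\ge2^{n^{1-o(1)}}$. For $d=2$ it does so whenever $N=n^{o(\log n)}$.

## 3 A parameter preserved by reductions

Let $\mathbb F=\mathbb F_p$ and $q=2$ if $p$ is odd, and let $\mathbb F=\mathbb F_4$ and $q=3$ if $p=2$. Put $Q=|\mathbb F|\ge3$. Since $q$ divides $Q-1$, some $\omega\in\mathbb F$ has multiplicative order $q$. All ranks are over $\mathbb F$. Products and other functions of matrices are taken entry by entry.

**Definition 3.1** [2] *The* probabilistic rank *$\mathrm{pr}_\varepsilon(M)$ of a finite Boolean matrix $M$ is the least $r$ for which some random matrix $A$, always of rank at most $r$, satisfies $\Pr[A(x,y)\ne M(x,y)]\le\varepsilon$ at every entry.*

We call $A$ an *approximator* of $M$ and put
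$$\rho_\varepsilon(M)=\log(2+\mathrm{pr}_\varepsilon(M)),\qquad \rho(M)=\rho_{1/4}(M)\ge1 .$$
Rows correspond to examples and columns to concepts, so the columns are the dichotomies of [16].

The next two lemmas adapt the method of Razborov and Smolensky [12,15]. Allowing constant error at the top gate saves a logarithmic factor, as in [8].

**Lemma 3.2**

(a) *If $M'(x,y)=M(\alpha(x),\beta(y))$ for some maps $\alpha,\beta$, then $\rho_\varepsilon(M')\le\rho_\varepsilon(M)$.*

(b) *Any function $\mathbb F^t\to\mathbb F$, applied to $t$ matrices of rank at most $r$, gives a matrix of rank at most $(1+r)^{Qt}$.*

(c) *There is a constant $C_1$ such that $\rho_\varepsilon(M)\le C_1\log(1/\varepsilon)\,\rho(M)$ for $0<\varepsilon\le1/4$.*

(d) *Suppose each column of $M'$ arises from at most $t$ columns of $M$ by one AND, OR or $\mathrm{MOD}_p$ gate, whose inputs and output may be negated. Then $\rho(M')\le2Q\,\rho_{1/(8t)}(M)$.*

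**Proof:** (a) Apply $\alpha$ and $\beta$ to an approximator of $M$.

(b) The function is a polynomial of degree less than $Q$ in each argument. Write each argument as a sum of $r$ matrices of rank at most one. Its powers below $Q$ lie in the span of $(1+r)^Q$ products of these summands and the all-ones matrix. The result thus lies in the span of $(1+r)^{Qt}$ matrices of rank at most one.

(c) Take $t=\lceil8\ln(1/\varepsilon)\rceil$ independent approximators with error $1/4$. Output $1$ where more than half of them equal $1$, and $0$ elsewhere. By Hoeffding's inequality the error is at most $e^{-t/8}\le\varepsilon$. By (b), $\rho_\varepsilon(M)\le Qt\rho(M)$.

(d) Let $\ell_1,\ell_2$ be independent uniformly random linear forms over $\mathbb F$. For a Boolean vector $v$, the value
$$1-(1-\ell_1(v)^{Q-1})(1-\ell_2(v)^{Q-1})$$
differs from the OR of $v$ with probability at most $Q^{-2}\le1/9$. Negation is the map $v\mapsto1-v$, which also handles AND. A $\mathrm{MOD}_p$ gate equals $1-(\sum_iv_i)^{Q-1}$.

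Apply these polynomials to the columns of an approximator of $M$ with error $1/(8t)$ and rank at most $r$. Each resulting entry is wrong with probability at most $1/8+1/9<1/4$. All resulting columns are polynomials of degree at most $2Q$ in the same $r$ vectors. They therefore span a space of dimension at most $(1+r)^{2Q}\le(2+r)^{2Q}-2$. □

**Lemma 3.3** *There is a constant $C_2\ge1$ for which the following holds. Let $N\ge n\ge2$ and $f:\{0,1\}^n\to\mathbb R^N$. Let $M_e$ be the matrix whose columns are the distinct functions $x\mapsto\psi(f(x))$, where $\psi$ is an $N$-formula of depth at most $e$. Then $\rho(M_e)\le(C_2\log N)^e$ for all $e\ge1$.*

**Proof:** We first approximate $M_0$. A congruence test equals
$$1-\Big(\sum_i\alpha_i[f_i(x)=1]-\beta\Big)^{Q-1}.$$
All these tests, together with the constant $1$ needed for negations, lie in one space of dimension at most $(N+1)^Q$.

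Now fix a coordinate $i$. Let $u(x)<2^n$ be the number of distinct values of $f_i$ below $f_i(x)$. An interval test on this coordinate equals $[u(x)<v']-[u(x)<v]$ for some integers $0\le v\le v'\le2^n$. Writing numbers with $n+1$ bits, most significant first, we have
$$[u<v]=\sum_{j:\,v_j=1}[\,u_1\cdots u_j=v_1\cdots v_{j-1}0\,].$$
Choose a uniformly random map $\eta$ from bit strings of length at most $n+1$ to a set of size $E=16N(n+1)$. In each summand compare the images of the two strings under $\eta$ instead of the strings. The interval test is then wrong with probability at most $2(n+1)/E=1/(8N)$. Every new summand is one of the $(n+1)E$ functions $x\mapsto[\eta(u_1(x)\cdots u_j(x))=z]$. Hence
$$\mathrm{pr}_{1/(8N)}(M_0)\le(N+1)^Q+N(n+1)E=N^{O(1)} .$$

Lemma 3.2(d) now gives $\rho(M_1)=O(\log N)$. For $e\ge2$, parts (d) and (c) give $\rho(M_e)\le2QC_1\log(8N)\,\rho(M_{e-1})$. □

## 4 Sharp thresholds force large rank

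For $x,y\in\mathbb Z_q^m$ let $H_m(x,y)=\omega^{x\cdot y}$. The following is inequality (5) of [7, Theorem 3.1] for the group $\mathbb Z_q^m$ and the parameter $a=1$, slightly weakened when $q=3$. For odd $p$ it is also [7, Theorem 1.1].

**Theorem 4.1** [7] *For $m\ge100$, every matrix over $\mathbb F$ of rank at most $2^{\sqrt m}$ differs from $H_m$ in more than a $1/512$ fraction of its entries.*

For a Boolean function $F$, let $F^\wedge$ be the matrix $F^\wedge(u,v)=F(u\wedge v)$, where $\wedge$ acts bit by bit. Let $\mu_F(t)$ be the probability that $F=1$ when its inputs are independent and each is $1$ with probability $t$.

**Theorem 4.2** *There is a constant $c_0>0$ such that, for every nondecreasing or nonincreasing Boolean function $F$ and every $0<\delta\le1/2$,*
$$|\mu_F(1/2+\delta)-\mu_F(1/2)|\ge1/5\quad\Longrightarrow\quad\rho(F^\wedge)\ge c_0/\delta .$$

This is an analogue for rank of the degree lower bound for the coin problem in [9]. Replacing $F$ by $1-F$ changes the probabilistic rank by at most one, and hence changes $\rho$ by at most a factor of two. So for the rest of this section we assume that $F$ is nondecreasing and satisfies the hypothesis.

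We shall build an approximation to $H_m$ from approximators of $F^\wedge$. As in [1], the plan is to estimate an integer and then interpolate on a short interval around the estimate. The first lemma obtains the estimate from $F$.

**Lemma 4.3** *Let $\Omega$ be a finite set, $K$ a positive integer and $G:\Omega^2\to[0,K]$. For $x,y\in\Omega^\nu$ put $S(x,y)=\sum_{i=1}^\nu G(x_i,y_i)$, and suppose that*
$$2K|\Omega|^2\sqrt\nu\le1/\delta. \tag{2}$$
*Then there is a real function $\hat S(x,y)$ such that $|S-\hat S|<\sqrt\nu$ on all but a $2/2500$ fraction of the pairs, and*
$$\sum_\sigma\operatorname{rank}\,[\hat S=\sigma]\le2^{\Gamma\rho(F^\wedge)} .$$
*Here $\sigma$ ranges over the values of $\hat S$, and $\Gamma$ depends only on $K$ and $p$.*

**Proof:** Put $J=50K$ and $\varepsilon=1/(2500(J+1))$. For each real $\theta$ we construct a random Boolean matrix $D_\theta$. We say that it *fails* at a pair if it is $1$ although $S\le\theta$, or $0$ although $S\ge\theta+\sqrt\nu$. It will fail at each pair with probability at most $\varepsilon$. For $\theta<0$ take the constant $1$, and for $\theta>K\nu$ the constant $0$.

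For the remaining $\theta$, let $Z=K\nu|\Omega|^2$. Draw a set $\mathcal A\times\mathcal B\subseteq\Omega^\nu\times\Omega^\nu$ by one of two rules, each used with probability $1/2$.

- Choose $i\in\{1,\dots,\nu\}$ and $(\alpha,\beta)\in\Omega^2$ uniformly. Take $\{x:x_i=\alpha\}\times\{y:y_i=\beta\}$ with probability $G(\alpha,\beta)/K$, and otherwise the empty set.
- Take the whole set with probability $1-\theta/Z$, and otherwise the empty set.

A fixed pair belongs to $\mathcal A\times\mathcal B$ with probability
$$\frac12+\frac{S(x,y)-\theta}{2Z}.$$
This is at most $1/2$ if $S\le\theta$. By (2), it is at least $1/2+\delta$ if $S\ge\theta+\sqrt\nu$.

Draw one such set $\mathcal A_j\times\mathcal B_j$ independently for each input $j$ of $F$, and put $u(x)_j=[x\in\mathcal A_j]$ and $v(y)_j=[y\in\mathcal B_j]$. Independently draw an approximator $A$ of $F^\wedge$ with error $1/20$ and rank at most $\mathrm{pr}_{1/20}(F^\wedge)$. Since $\mu_F$ is nondecreasing, the probability that $A(u(x),v(y))=1$ is at most $\mu_F(1/2)+1/20$ in the first case. It is at least $\mu_F(1/2)+3/20$ in the second.

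Repeat the whole experiment $t$ times independently. Let $D_\theta$ be $1$ where the fraction of ones exceeds $\mu_F(1/2)+1/10$, and $0$ elsewhere. By Hoeffding's inequality, some $t$ depending only on $K$ makes the failure probability at most $\varepsilon$.

Now let $(x,y)$ be uniform, and put $\theta_i=\mathbb ES+(i-25K)\sqrt\nu$ for $0\le i\le J$. The variance of $S$ is at most $K^2\nu/4$. By Chebyshev's inequality, $\theta_0<S<\theta_J$ except with probability $1/2500$. Let $I$ be the least $i$ with $D_{\theta_i}(x,y)=0$, or $J$ if there is none, and put $\hat S=\theta_I$.

Suppose that $\theta_0<S<\theta_J$ and that no $D_{\theta_i}$ fails. Then $D_{\theta_J}=0$, so $D_{\theta_I}=0$ and $S<\theta_I+\sqrt\nu$. If $I>0$, then $D_{\theta_{I-1}}=1$ gives $S>\theta_I-\sqrt\nu$. If $I=0$, the same inequality follows from $S>\theta_0$. Thus $|S-\hat S|<\sqrt\nu$ except with probability $2/2500$. Fix the random matrices so that this bound holds over $(x,y)$ alone.

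Each of the $J+1$ matrices $[I=i]$ is a function of at most $(J+1)t$ matrices of rank at most $\mathrm{pr}_{1/20}(F^\wedge)$. The rank bound follows from Lemma 3.2(b), (c) and $\rho(F^\wedge)\ge1$. □

Interpolating directly in $\sum_ix_iy_i$ would lose a factor $\log(1/\delta)$, which is too much for Theorem 2.3. We instead use the tree of carries that Cao, Qi and Wang introduced for an upper bound over $\mathbb F_3$ [7, Lemma 4.1]. Parts (a) and (b) below adapt their argument to $\mathbb F$. Part (c) connects the tree with Lemma 4.3.

For an integer $U=Qu+v\ge0$ with $0\le v<Q$, let $\kappa(U)=u+v$. Put $B=Q^4$. For $x,y\in\mathbb Z_q$ let $Y_0(x,y)\in\{0,\dots,q-1\}$ be the residue of $xy$. For $x,y\in\mathbb Z_q^{B^h}$, each cut into $B$ equal blocks, let
$$Y_h(x,y)=\kappa\Big(\sum_{s=1}^BY_{h-1}(x^s,y^s)\Big).$$

**Lemma 4.4** *There is a constant $C_3$ such that the following hold for all $h\ge0$ and $m=B^h$.*

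(a) *$H_m=\omega^{Y_h}$.*

(b) *For every real interval $W$ of integer length $j$, some matrix $P_W$ of rank at most $2^{C_3jQ^h}$ agrees with $H_m$ wherever $Y_h\in W$.*

(c) *Let $0\le l\le h$, and let $S$ be the sum of $Y_l$ over the $B^{h-l}$ consecutive blocks of length $B^l$. For uniform $(x,y)$, the standard deviation of $Y_h-Q^{l-h}S$ is at most $Q^{h-l}$.*

**Proof:** Part (a) holds because $\kappa(U)=U-(Q-1)u\equiv U\pmod q$.

For (b), put $\Lambda_0=9$ and $\Lambda_h=((B+1)\Lambda_{h-1})^Q$. We construct, for all $j\ge0$, a set $\mathcal V_{h,j}$ of at most $\Lambda_h^j$ matrices of rank at most one. Its span will contain $\binom{Y_h}{i}\bmod p$ for $0\le i\le j$. For $h=0$, take the all-ones matrix if $j=0$, and otherwise the $q^2\le9$ Boolean matrices with a single $1$.

For $h>0$, write $U=\sum_sY_{h-1}(x^s,y^s)=Qu+v$ with $0\le v<Q$. In $\mathbb F_p[z]$ we have $(1+z)^U=(1+z^Q)^u(1+z)^v$. Comparing coefficients and using Vandermonde's identity gives
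$$\binom{Y_h}{i}=\sum_{a=0}^{\min(i,Q-1)}\binom u{i-a}\binom va\equiv\sum_{a=0}^{\min(i,Q-1)}\binom U{Q(i-a)+a}\pmod p .$$
Each lower index on the right is at most $Qj$. Moreover,
$$\binom Ut=\sum_{t_1+\dots+t_B=t}\ \prod_{s=1}^B\binom{Y_{h-1}(x^s,y^s)}{t_s}.$$
We may therefore let $\mathcal V_{h,j}$ consist of the Kronecker products $V_1\otimes\dots\otimes V_B$ with $V_s\in\mathcal V_{h-1,t_s}$ and $\sum_st_s\le Qj$. There are at most $(B+1)^{Qj}$ tuples $(t_s)$, and each contributes at most $\Lambda_{h-1}^{Qj}$ products. This completes the construction. Since $(B+1)^2\Lambda_h\le((B+1)^2\Lambda_{h-1})^Q$, we have $\log\Lambda_h\le C_3Q^h$ with $C_3=\log(9(B+1)^2)$.

The integers in $W$ lie among $a,\dots,a+j$ for some integer $a$. Put
$$P_W=\omega^a\sum_{i=0}^j(\omega-1)^i\binom{Y_h-a}{i}.$$
By the binomial theorem this equals $\omega^{Y_h}$ wherever $Y_h\in W$. The identity $\binom{Y-a}i=\sum_{t=0}^i\binom{-a}{i-t}\binom Yt$ has integer coefficients, so $P_W$ lies in the span of $\mathcal V_{h,j}$. This proves (b).

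For (c), note that the remainder $\kappa(U)-U/Q$ lies in $[0,Q]$. Unrolling the recursion gives
$$Y_h-Q^{l-h}S=\sum_{i=l+1}^hQ^{i-h}E_i,$$
where $E_i$ is the sum of the remainders at the $B^{h-i}$ nodes of height $i$. For fixed $i$ these remainders depend on disjoint blocks and are independent. So $E_i$ has standard deviation at most $Q^{2(h-i)}Q/2$. By the triangle inequality, the whole sum has standard deviation at most $\frac12\sum_{i>l}Q^{h-i+1}\le Q^{h-l}$. □

**Proof of Theorem 4.2:** Fix a constant $l\ge2$ with $102\,C_3Q^{-l}\le1/2$. Let $\Omega=\mathbb Z_q^{B^l}$ and $G=Y_l$, and let $K$ be a positive integer bounding $G$. Then $D=2K|\Omega|^2$ is a constant. If $1/\delta<D$, the theorem follows from $\rho\ge1$, provided $c_0\le1/D$.

Otherwise let $h\ge l$ be the largest integer with $DQ^{2(h-l)}\le1/\delta$. Put $m=B^h\ge100$ and $\nu=B^{h-l}$. Then (2) holds. By the maximality of $h$,
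$$\sqrt m=Q^{2h}\ge Q^{2(h+1-l)}>1/(D\delta).$$

The sums $S$ of Lemma 4.3 and Lemma 4.4(c) now coincide. Take $\hat S$ from Lemma 4.3, and let $\tau$ be the mean of $Y_h-Q^{l-h}S$. By Chebyshev's inequality, $|Y_h-Q^{l-h}S-\tau|<50Q^{h-l}$ except with probability $1/2500$. Since $Q^{l-h}\sqrt\nu=Q^{h-l}$, we obtain
$$|Y_h-Q^{l-h}\hat S-\tau|<51\,Q^{h-l}$$
on all but a fraction $3/2500<1/512$ of the pairs.

Let $W(\sigma)$ be the interval of length $102\,Q^{h-l}$ centered at $Q^{l-h}\sigma+\tau$. The matrix
$$\sum_\sigma[\hat S=\sigma]\,P_{W(\sigma)}$$
agrees with $H_m$ on all pairs satisfying the last inequality. Rank is submultiplicative under entrywise products, so this matrix has rank at most
$$2^{\Gamma\rho(F^\wedge)}\,2^{102\,C_3Q^{2h-l}}\le2^{\Gamma\rho(F^\wedge)+\sqrt m/2}.$$
Theorem 4.1 forces $\Gamma\rho(F^\wedge)>\sqrt m/2>1/(2D\delta)$. □

## 5 Non-reductions at every depth

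The hard formulas are trees that amplify a small bias layer by layer, of the kind used by O'Donnell and Wimmer [10] and by Amano [3]. We make the top gate much wider than the others. It amplifies by a large factor $k$, at the price of accepting with probability only $2^{-\Theta(k)}$. A disjunction of $2^{O(k)}$ copies restores a constant acceptance probability.

**Lemma 5.1** *Let $c,k\ge4$, $d\ge2$ and $n\ge k2^{4cd}$ be integers. There are a tree $\Phi$ with $d$ layers of NOR gates, whose leaves are distinct variables among $x_1,\dots,x_n$, and an integer $L\le4^{k+1}$, such that $\Psi(x^1,\dots,x^L)=\Phi(x^1)\vee\dots\vee\Phi(x^L)$ satisfies*
$$\rho(\Psi^\wedge)\ge c_0\,k\,(c/2)^d .$$

**Proof:** Put $a_1=\dots=a_{d-1}=c$ and $a_d=k$. Define
$$\pi_0=2^{-c},\qquad b_i=\lceil a_i/\pi_{i-1}\rceil,\qquad \pi_i=(1-\pi_{i-1})^{b_i}.$$
Give the gates at height $i$ fan-in $b_i$. Since $4^{-t}\le1-t\le e^{-t}$ on $[0,1/2]$, induction shows that $4^{-a_i-1}\le\pi_i\le e^{-a_i}$ for $i\ge1$. Hence $b_i\le a_i4^{c+1}$, and the number of leaves is at most $k(c4^{c+1})^d\le k2^{4cd}$. Let $L=\lceil1/\pi_d\rceil\le4^{k+1}$.

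Obtain $F$ from $\Psi$ by replacing each variable with the AND of $c$ new variables. Then $F$ is nondecreasing for even $d$ and nonincreasing for odd $d$. Because $\bigwedge_j(u_j\wedge v_j)=(\bigwedge_ju_j)\wedge(\bigwedge_jv_j)$, Lemma 3.2(a) gives $\rho(F^\wedge)\le\rho(\Psi^\wedge)$. It remains to check the hypothesis of Theorem 4.2 for $\delta=1/(k(c/2)^d)$.

If each input of $F$ is $1$ with probability $1/2$, a node of $\Phi$ at height $i$ is $1$ with probability $\pi_i$. Let $\pi_i'\in(0,1)$ be the corresponding probability for $1/2+\delta$, and put
$$\lambda_i=\min\{1,\ |\ln(\pi_i'/\pi_i)|\}.$$
Then $\lambda_0\ge\min\{1,c\delta\}$, because $\ln(1+2\delta)\ge\delta$. Also $|\pi_i'-\pi_i|\ge\pi_i(1-e^{-\lambda_i})\ge\pi_i\lambda_i/2$. Therefore
$$|\ln(\pi_i'/\pi_i)|=b_i\,\big|\ln(1-\pi_{i-1}')-\ln(1-\pi_{i-1})\big|\ \ge\ b_i\,|\pi'_{i-1}-\pi_{i-1}|\ \ge\ \frac{a_i}2\,\lambda_{i-1}.$$
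Each factor $a_i/2$ is at least one, and $c\delta\prod_i(a_i/2)=1$. It follows that $\lambda_d=1$.

The function $F$ is $0$ with probability $(1-\pi_d)^L$ in the first setting and $(1-\pi_d')^L$ in the second. Since $\pi_d\le e^{-4}<1/50$ and $(1-t)^{1/t-1}\ge1/e$ for $0<t<1$,
$$0.35<(1-\pi_d)^2/e\le(1-\pi_d)^L\le1/e<0.37 .$$
If $\pi_d'\ge e\pi_d$, then $(1-\pi_d')^L\le e^{-e}<0.07$. If $\pi_d'\le\pi_d/e$, then $(1-\pi'_d)^L\ge1-(1+\pi_d)/e>0.62$. In both cases the two probabilities differ by more than $1/5$. □

**Proof of Theorem 2.3:** Let $c,k\ge4$ be integers with $k2^{4cd}\le n$, and take $\Phi$, $L$ and $\Psi$ from Lemma 5.1. For fixed $y$, the function $x\mapsto\Phi(x\wedge y)$ arises by deleting the leaves with $y_i=0$. By De Morgan's laws it is a read-once $\Pi_d$ formula. By hypothesis it is an OR of $T$ columns of the matrix $M_{d-1}$ of Lemma 3.3.

Let $M^*$ have rows $(x^1,\dots,x^L)$, columns $(j,\psi)$, and entries $M_{d-1}(x^j,\psi)$. It consists of $L$ blocks, each obtained from $M_{d-1}$ by repeating rows. Thus $\rho_\varepsilon(M^*)\le\log L+\rho_\varepsilon(M_{d-1})$. Every column of $\Psi^\wedge$ is a single OR of $LT$ columns of $M^*$. Lemmas 3.2 and 3.3 give
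$$\rho(\Psi^\wedge)\le2Q\big(\log L+C_1\log(8LT)\,(C_2\log N)^{d-1}\big).$$
Since $\log L\le2k+2$, Lemma 5.1 now yields a constant $C_4$ with
$$k\,(c/2)^d\le C_4\,(k+\log T)\,(C_2\log N)^{d-1}. \tag{3}$$

Let $C_5=\max\{2,C_2,2C_4\}$ and $C=12C_5+1$, and choose
$$c=\lceil2C_5(\log N)^{1-1/d}\rceil,\qquad k=\lfloor n/2^{4cd}\rfloor .$$
Then $c\ge4$ and $4cd+2\le Cd(\log N)^{1-1/d}$. If the bound claimed in the theorem is zero, there is nothing to prove. Otherwise $k\ge4$, and $k$ is at least the claimed bound. Our choice gives $(c/2)^d\ge2C_4(C_2\log N)^{d-1}$. So (3) implies $2k\le k+\log T$, that is, $\log T\ge k$. □

The first corollary contains Warmuth's two conjectures.

**Corollary 5.2** *Let $(R_1,R_2)$ be one of*
$$(R_{CNF},R_{DNF}),\quad(R_{CNF},R_{\cup\Box}),\quad(R_{DNF},R_{CNF}),\quad(R_{DNF},R_{DT}).$$
*Suppose $f$ and $g$ satisfy (1), where only $f$ is required to have polynomial output length. Then $g$ maps some read-once formula over $n$ variables to a representation with at least $2^{n^{1-o(1)}}$ terms, boxes, clauses or leaves, respectively. In particular $R_1\not\sqsubseteq R_2$.*

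**Proof:** Choose $s=O(n\log n)$ so that every read-once CNF or DNF concept over $n$ variables has a read-once representation of length at most $s$. Let $N\ge n$ be polynomial in $n$ and larger than the length of every word $f(x,s,n)$ with $x\in\{0,1\}^n$. Pad each such word with zeros to length $N-1$ and append its original length. This defines a map into $\mathbb R^N$.

On these points, a term or box either accepts nothing or is an AND of at most $N$ interval tests, one of which checks the length. Theorem 2.3 with $d=2$ proves the first two cases.

For the other two, negate both sides of (1). Every read-once CNF formula is the negation of a read-once DNF formula. A CNF formula with $T$ clauses, or a tree with $T$ leaves, rejects a word exactly when the word has the wrong length or satisfies one of at most $T$ terms. So Theorem 2.3 applies with $T+1$ disjuncts. □

**Corollary 5.3** *Among the classes $R_{\Sigma_d}$ and $R_{\Pi_d}$ with $d\ge2$, one is freely reducible to another exactly when the two are the same or the first has smaller depth. For fixed $d$, any maps $f,g$ satisfying (1) between $R_{\Pi_d}$ and $R_{\Sigma_d}$, in either direction, produce an output of length*
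$$2^{\Omega\left((\log n)^{d/(d-1)}\right)}$$
*on some input of length $O(n\log n)$. The implied constants may depend on $d$.*

**Proof:** Restrict attention to read-once formulas of length $O(n\log n)$, and pad as above. Take the least $N\ge n$ that exceeds all relevant output lengths of both $f$ and $g$. For a target in $R_{\Sigma_d}$, add the length test to each AND gate below the top gate. For a target in $R_{\Pi_d}$, negate both sides of (1) and add the negated length test as one more disjunct.

In either case Theorem 2.3 applies with $T\le N$. If $Cd(\log N)^{1-1/d}\le\frac12\log n$, it gives $\log N\ge\lfloor\sqrt n\rfloor$. These two inequalities are incompatible for large $n$. Hence $\log N>(\log n/(2Cd))^{d/(d-1)}$, and neither class of depth $d$ is freely reducible to the other.

Adding gates of fan-in one embeds each class in both classes of any greater depth. If a class of depth $d$ reduced to one of smaller depth, it would therefore reduce to the other class of depth $d$, which we have just excluded. □

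## 6 A reduction with longer words

For $d=2$, Theorem 2.3 still requires $2^{n^{\Omega(1)}}$ disjuncts when $N=n^{\varepsilon\log n}$ and the constant $\varepsilon$ is small. The polynomials of [12,15] show that this range is optimal up to the constant in the exponent.

**Theorem 6.1** *There is a map $f:\{0,1\}^n\to\{0,1\}^N$ with $N=n^{O(\log n)}$ such that every CNF formula with at most $n$ clauses is an OR of $n+1$ conjunctions, each consisting of $3n$ congruence tests on $f(x)$.*

**Proof:** Put $t=\lceil\log(6n^2)\rceil$, and let $f(x)$ list all multilinear monomials in $x$ of degree at most $(p-1)t$.

For the $j$th clause, choose independent uniform linear forms $\ell_1,\dots,\ell_t$ over $\mathbb F_p$ in its literals, and put $z_j=\prod_i(1-\ell_i^{p-1})$. If the clause is false, then $z_j=1$. If it is true, then $z_j=0$ except with probability at most $2^{-t}$.

For independent uniform $\alpha_j\in\mathbb F_p$, the condition $\sum_j\alpha_jz_j=0$ is a congruence test on $f(x)$. A negative example passes it with probability at most $1/2$. A positive example fails it with probability at most $n2^{-t}\le1/(6n)$.

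A conjunction of $3n$ independent tests thus accepts a negative example with probability at most $2^{-3n}$ and a positive example with probability at least $1/2$. An OR of $n+1$ independent conjunctions is wrong on any given example with probability at most $2^{-n-1}$. Some choice is therefore correct on all $2^n$ examples. □

## 7 Conclusion

Of the six non-reductions conjectured together in [16, Section 9], only $R_{NFA}\not\sqsubseteq R_{DFA}$ remains. By an observation made there, proving it would separate deterministic from nondeterministic logarithmic space.

Our results also apply to the communication hierarchy of [4]. Evaluating a read-once CNF formula held by one player on an assignment held by the other has a $\Pi_2$ protocol of cost $O(\log n)$. A $\Sigma_2$ protocol of cost $b$ yields DNF formulas with $2^{O(b)}$ terms over $2^{O(b)}$ features. Theorem 2.3 therefore gives $b=\Omega(\log^2n)$.

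We do not prove $\Sigma_2^{cc}\ne\Pi_2^{cc}$, since these classes allow any polylogarithmic cost. By Theorem 6.1, such a proof would have to use a property of literals that congruence tests lack. The separation would follow from the next statement.

**Conjecture** There is an $\varepsilon>0$ such that, for all large $n$, no choice of $2^{n^\varepsilon}$ Boolean features expresses every read-once CNF formula over $n$ variables as a DNF formula with at most $2^{n^\varepsilon}$ terms.
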